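\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Data-driven MPC beyond stabilizable linearizations: a plant-independent input cost and its exact range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calF}{\mathcal F}
\newcommand{\calR}{\mathcal R}
\newcommand{\calW}{\mathcal W}
\newcommand{\calC}{\mathcal C}
\newcommand{\bX}{\mathbb X}
\newcommand{\bU}{\mathbb U}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
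\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\maketitle

\noindent\textbf{Abstract}: Stability proofs for model predictive control (MPC) with surrogates from extended dynamic mode decomposition (EDMD) typically combine quadratic costs with error bounds proportional to state and control. This confines them to plants with a stabilizable linearization. We determine how far this restriction can be lifted for smooth control-affine systems with a known equilibrium and otherwise unknown vector fields. We bound the model error by an explicit, plant-independent functional of the input and use this functional as the input cost. With a trigonometric dictionary, finitely many noisy velocity samples and step inputs with free switching times, the resulting scheme is exponentially stabilizing at the sampling instants, with high probability, whenever the plant satisfies a Hautus-type condition on its Goh and Legendre--Clebsch brackets. This covers the differential-drive robot and the rigid body with two torques. The condition is also necessary. If it fails, no method that turns such data into a sampled state feedback with vanishing inputs achieves exponential stability reliably on a neighborhood of the plant. Under a mild restriction on the sampling period, neither does any adaptive controller with H\"older-small inputs that has to tolerate small relative measurement errors with uniform constants.

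\section{Introduction}

\noindent
Model predictive control (MPC) generates a feedback by solving a finite-horizon optimal control problem at every sampling instant~\cite{GP17}. If no first-principles model is available, the predictions can be made with a surrogate learned from data. One such surrogate is the bilinear model obtained by applying extended dynamic mode decomposition (EDMD) to the Koopman generator~\cite{WKR15,POR20,NPPSW23}. One then has to show that a feedback computed for the surrogate stabilizes the plant.

Bold, Gr\"une, Schaller and Worthmann~\cite{BGSW} did so by combining two ingredients: an error bound proportional to $\|x\|+\|u\|$, and cost controllability for a quadratic stage cost. Assuming an invariant dictionary, they obtained practical asymptotic stability. Their approach has since led to asymptotic stability without invariance~\cite{SWSBM}, to schemes with terminal conditions~\cite{SBKWM}, and to error margins that are uniform in the horizon~\cite{MWPNG}; see~\cite{MCWLL} for a survey. These theorems share a restriction. If the optimal value for the cost $\|x\|^2+\|u\|^2$ is $O(\|x\|^2)$ uniformly in the horizon, then the limit $x\to0$ shows that the linearization has finite optimal value, too. The linearization must therefore be stabilizable, which excludes wheeled robots and underactuated spacecraft.

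For nonholonomic systems with an exact model, quadratic costs fail~\cite{MW17}, while costs derived from the geometry of the system succeed~\cite{CGW20,KKB26}. Rosenfelder et al.~\cite{RBE24} combined such costs with EDMD in experiments and argued that data cannot easily make up for geometric insight. Proportional error bounds give no guarantee here. A displacement of size~$s$ along a Lie bracket requires inputs of order at least~$\sqrt s$, so an error $\varepsilon\|u\|$ dominates the displacement as $s\to0$. Outside MPC, Bennani and Rouchon~\cite{BR95} and Morin and Samson~\cite{MS99} stabilized \emph{driftless} systems robustly by periodically updated open-loop controls. We borrow their idea of keeping low-order iterated integrals of the input small. For systems with drift, there are robust designs for particular structures~\cite{LAN04} and time-varying feedbacks based on a quadratic approximation~\cite{CR17}. These works provide sufficient conditions.

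This paper makes three contributions, all for smooth control-affine plants whose equilibrium is known. First, we prove that the error of a bilinear EDMD surrogate with a trigonometric dictionary is at most $\varepsilon(\|x\|+\rho(u))$, where $\rho$ is an explicit functional of the input on one sampling interval (Proposition~\ref{prop:error}). No invariance is assumed, and the data are noisy. The functional does not depend on the plant, and it can be much smaller than $\|u\|$. Second, we show that MPC with the input cost $\rho^2$, optimized over step inputs with free switching times, is exponentially stabilizing at the sampling instants if the plant satisfies the second-order Hautus condition~(H) of Definition~\ref{def:H} (Theorem~\ref{thm:mpc}). Third, we prove that (H) is necessary for learning an exponentially stabilizing sampled state feedback with vanishing inputs from finitely many noisy samples, by any method. Under a mild restriction on the sampling period, (H) remains necessary for controllers with memory, provided they have H\"older-small inputs and tolerate small relative measurement errors uniformly (Theorem~\ref{thm:main}). Within these classes, one MPC scheme thus handles every plant that can be handled at all.

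Several tools are classical: the Goh transformation~\cite{Goh66,AS04}, Brammer's argument for positive controls~\cite{Bra72}, energy estimates for Fourier--Galerkin methods~\cite{GO77}, and the analysis of MPC without terminal conditions~\cite{GMTT05,BGW14}.

Section~\ref{sec:edmd} sets up the surrogate. Section~\ref{sec:problem} contains the MPC scheme, the error bound and the problem formulation. Stability is proved in Section~\ref{sec:stability} and necessity in Section~\ref{sec:necessity}. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

\smallskip
\noindent\textbf{Notation}: We write $[a:b]=[a,b]\cap\mathbb Z$, $e_i$ for the standard unit vectors, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Signals are measured by $\|\cdot\|_{L^1}$, $\|\cdot\|_{L^2}$ and $\|\cdot\|_\infty$. The Lie bracket is $[g,h]=Dh\,g-Dg\,h$; for operators, $[\cdot,\cdot]$ is the commutator. The constant $C$ may change from line to line.

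\section{Koopman generators and the EDMD surrogate}\label{sec:edmd}

\noindent
A \emph{plant} is a tuple $g=(g_0,\dots,g_m)$ of $C^\infty$ vector fields on $\R^n$ with $g_0(0)=0$. With $G=(g_1|\dots|g_m)$, its dynamics are
\begin{equation}\label{eq:plant}
\dot x=g_0(x)+G(x)u .
\end{equation}
We set $A=Dg_0(0)$ and $B=G(0)$. For $w\in\R^m$, $Gw$ is the vector field $\sum_iw_ig_i$.

Let $\bX\subset\R^n$ and $\bU\subset\R^m$ be compact neighborhoods of the origin, and let $T>0$ be the sampling period. The set of measurable signals $u:[0,T]\to\bU$ is denoted by $\calW$ and carries the $L^1$-topology. We fix an integer $K\ge 6n+1$ and write $\calW_K$ for the compact subset of step functions with at most $K$ pieces. The following assumption is in force throughout.

\begin{assumption}\label{ass:escape}
The solutions of~\eqref{eq:plant} with $x(0)\in\bX$ and $u\in\calW$ exist on $[0,T]$ and stay in a known compact set.
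\end{assumption}

After rescaling the state, this set lies in $\Omega=(-\pi,\pi)^n$. We fix $\chi\in C_c^\infty(\Omega)$ equal to one on a neighborhood of it, replace each $g_i$ by $\chi g_i$, and extend periodically. This does not change the solutions on $[0,T]$ starting in $\bX$, either for $g$ or for plants sufficiently close to~$g$. Distances between plants are measured in $C^k(\overline\Omega)$ before the cut-off. We obtain the sampled-data system
\begin{equation}\label{eq:sampled}
x^+=f(x,u):=x(T;x,u),\qquad x\in\R^n,\ u\in\calW .
\end{equation}
The map $f$ is globally Lipschitz in $x$, with a constant $L_f$. The variational equation gives $D_xf(x,u)=e^{TA}+O(\|x\|+\|u\|_\infty)$, and hence
\begin{equation}\label{eq:split}
f(x,u)=e^{TA}x+f(0,u)+O\big(\|x\|(\|x\|+\|u\|_\infty)\big).
\end{equation}

The Koopman generators $\calL_i\varphi=g_i\cdot\nabla\varphi$ act on smooth periodic observables. The operators $(\calK_u(t)\varphi)(x)=\varphi(x(t;x,u))$ solve
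\begin{equation}\label{eq:propagator}
\dot\calK_u(t)=\calK_u(t)\calL^{u(t)},\qquad \calK_u(0)=I,\qquad \calL^{u}:=\calL_0+\sum\nolimits_{i=1}^mu_i\calL_i .
\end{equation}
For other operator families, too, we call the solution of~\eqref{eq:propagator} the \emph{propagator}. We use the periodic Sobolev norms
\[
|\varphi|_j:=\|\varphi\|_{H^{n+2+2j}},\qquad j\in[0:11],
\]
and note that $|\cdot|_0$ dominates the $C^1$-norm up to a constant. For a vector field $h$ and an integer $s\ge1$, the Leibniz rule and an integration by parts in the top-order term give
\begin{equation}\label{eq:energy}
\|h\cdot\nabla\varphi\|_{H^s}\le C\|h\|_{C^s}\|\varphi\|_{H^{s+1}},\qquad
|\langle h\cdot\nabla\varphi,\varphi\rangle_{H^s}|\le C\|h\|_{C^s}\|\varphi\|_{H^s}^2 .
\end{equation}
By the second estimate and Gronwall's inequality, $\calK_u(t)$ is bounded on $H^s$, uniformly in $u\in\calW$ and $t\in[0,T]$. Let $\iota:\R^n\to\R^n$ be smooth and periodic with $\iota(x)=x$ on $\operatorname{supp}\chi$. Since all points of $\overline\Omega\setminus\operatorname{supp}\chi$ are at rest,
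\begin{equation}\label{eq:fK}
f(x,u)=x+\big((\calK_u(T)-I)\iota\big)(x)\qquad\forall\,x\in\R^n .
\end{equation}

Next, we describe the data. The points $x_1,\dots,x_d$ are drawn independently and uniformly from $\Omega$. As in~\cite{BGSW}, the velocities for the constant inputs $0,e_1,\dots,e_m$ are recorded, but here they are corrupted by noise. In terms of the vector fields before the cut-off,
\begin{equation}\label{eq:data}
v_j^0=g_0(x_j)+\xi_j^0,\qquad v_j^i=g_0(x_j)+g_i(x_j)+\xi_j^i,\quad i\in[1:m],
\end{equation}
where the $\xi_j^i$ are independent $\mathcal N(0,\sigma^2I)$ vectors and $\sigma>0$ is fixed.

The dictionary $\mathbb V$ consists of the trigonometric polynomials of degree at most $\nu$ in each variable. It has dimension $M=(2\nu+1)^n$. Let $\Psi:\R^n\to\R^M$ collect its real Fourier basis, orthonormal for the uniform distribution, and let $P$ be the orthogonal projection onto $\mathbb V$. Let $X$ and $Y^i$ be the matrices with columns $\Psi(x_j)$ and $\chi(x_j)D\Psi(x_j)v_j^i$, respectively. EDMD yields the least-squares estimates
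\[
L_0=Y^0X^\dagger,\qquad L_i=(Y^i-Y^0)X^\dagger,\quad i\in[1:m].
\]
Define $P_x\in\R^{n\times M}$ by $P_x\Psi=P\iota$. The surrogate is
\begin{equation}\label{eq:surrogate}
\begin{aligned}
\hat f(x,u)&=x+P_x\big(z(T)-\Psi(x)\big)-P_x(e^{TL_0}-I)\Psi(0),\\
\dot z&=\Big(L_0+\sum\nolimits_{i=1}^mu_i(t)L_i\Big)z,\qquad z(0)=\Psi(x).
\end{aligned}
\end{equation}
The constant term enforces $\hat f(0,0)=0$.

\section{A refined proportional error bound and problem formulation}\label{sec:problem}

\noindent
For $u\in\calW$, let $u^{[j]}$ be the $j$-fold integral of $u$ from $0$. Put $U=u^{[1]}$ and $\mathcal A(t)=\int_0^t(Uu^\top-uU^\top)\dd s$. The central object of this paper is the functional
\begin{equation}\label{eq:rho}
\rho(u):=\sum_{j=1}^3\|u^{[j]}(T)\|+\|u^{[3]}\|_{L^1}+\|\mathcal A\|_\infty+\|U\|_{L^2}^2+\|u\|_\infty^8 .
\end{equation}
The first two terms control the linear response of any plant to $u$, and the next two control its quadratic response. The last one forces the input to vanish together with $\rho$. For small constant inputs, $\rho(u)$ is comparable to $\|u\|_\infty$.

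Fix a compact neighborhood $\bX_0\subset\operatorname{int}(\bX)$ of the origin. Our stage cost is
\begin{equation}\label{eq:cost}
\ell(x,u)=\ell_0(x,u)+q\dist(x,\bX_0)^2,\qquad \ell_0(x,u)=\|x\|^2+\rho(u)^2 .
\end{equation}
The term with weight $q>0$ only serves to enforce the state constraint.

\begin{algorithm}[MPC with model $F$ and horizon $N$]\label{alg:mpc}
For $k\in\mathbb N_0$:
\begin{enumerate}
\item[(1)] Obtain a measurement $y_k$ of the state $x_k=x(kT)$.
\item[(2)] Minimize $\sum_{i=0}^{N-1}\ell(z_i,w_i)$ over $w_0,\dots,w_{N-1}\in\calW_K$, where $z_0=y_k$ and $z_{i+1}=F(z_i,w_i)$.
\item[(3)] Apply the first signal $u_k:=w_0$ of a minimizer on $[kT,(k+1)T)$.
\end{enumerate}
\end{algorithm}

The problem in Step~(2) is finite-dimensional. For continuous $F$ it has a minimizer, because $\calW_K$ is compact and $\rho$ is lower semicontinuous. Our stability results hold for every choice of minimizer.

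\subsection{Error bound in terms of iterated integrals}

\noindent
We start with a second-order expansion of the propagator. Its remainder is measured by
\[
a(u):=\|U(T)\|+\|U\|_{L^2},\qquad
R(u):=a(u)\big(\|U(T)\|+\|u^{[2]}\|_\infty+\|u\|_\infty a(u)\big).
\]
On $\calW$ we have $a(u)\le C\|u\|_\infty$ and $R(u)\le Ca(u)^2\le C\rho(u)$.

The following lemma will be applied to operators on smooth periodic functions, or on pairs of them. In each application, $t\mapsto\calK_u(t)\varphi$ is Lipschitz in every Sobolev norm, which justifies the differentiations in the proof.

\begin{lemma}\label{lem:expansion}
Let $\calL_0,\dots,\calL_m$ be linear operators with propagator $\calK_u$ on a space with norms $|\cdot|_0\le\dots\le|\cdot|_{10}$. Suppose that $|\calL_i\varphi|_j\le c|\varphi|_{j+1}$ for $j\le9$, and that $|\calK_u(t)\varphi|_j\le c|\varphi|_j$ for $j\le10$, $t\in[0,T]$ and $u\in\calW$. Put $\calM(t)=\sum_{i=1}^mU_i(t)\calL_i$. Then
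\begin{align}
\calK_u(T)-\calK_0(T)&=\int_0^T\!\calK_0(t)\Big(\dot\calM+\tfrac12[\calM,\dot\calM]+\tfrac12[\calM,[\calM,\calL_0]]\Big)\calK_0(T-t)\dd t\nonumber\\
&\quad+O(R(u)),\label{eq:opexp}\\
\calK_u(T)-\calK_0(T)&=O(\rho(u))\label{eq:oprho}
\end{align}
in the operator norm from $|\cdot|_{10}$ to $|\cdot|_0$. The constants depend only on $c$, $m$, $T$ and~$\bU$.
\end{lemma}

\begin{proof}
Every product estimated below contains at most ten factors $\calL_i$, so the hypotheses apply to it. We abbreviate $\calK=\calK_u$ and $a=a(u)$, and set
\[
Z=\calK\big(I-\calM+\tfrac12\calM^2\big),\qquad
\calF_1=[\calM,\calL_0],\qquad
\calF_2=\tfrac12[\calM,\dot\calM]+\tfrac12[\calM,\calF_1]
\]
and $\calF=\calF_1+\calF_2$. Differentiation gives
\[
\dot Z=Z\calL_0+\calK\big(\calF_1+\tfrac12[\calM,\dot\calM]+\tfrac12[\calL_0,\calM^2]+\tfrac12\dot\calM\calM^2\big).
\]
Since $\calM\calF_1+\frac12[\calL_0,\calM^2]=\frac12[\calM,\calF_1]$, this can be written as
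\[
\dot Z=Z\calL_0+Z\calF+\calK\calR,\qquad
\calR=\tfrac12\dot\calM\calM^2+\calM\calF_2-\tfrac12\calM^2\calF .
\]
Pointwise in time, $\calF=O(\|U\|)$, $\calF_2=O(\|u\|_\infty\|U\|)$ and $\calR=O(\|u\|_\infty\|U\|^2)$. By variation of constants, $D=Z-\calK_0$ satisfies
\begin{equation}\label{eq:duhamel}
D(t)=\int_0^t(Z\calF+\calK\calR)(s)\,\calK_0(t-s)\dd s ,
\end{equation}
so $D(t)=O(a)$. To refine this, split
\[
Z\calF+\calK\calR=\calK_0\calF_1+(D\calF_1+Z\calF_2+\calK\calR).
\]
The first part is linear in $U$ and contributes $O(\|u^{[2]}\|_\infty)$ after one integration by parts. The second contributes $O(\|u\|_\infty a)$. Thus $D(t)=O(\|u^{[2]}\|_\infty+\|u\|_\infty a)$. Inserting $Z=\calK_0+D$ into~\eqref{eq:duhamel} now yields
\[
D(T)=\int_0^T\calK_0(t)\calF(t)\calK_0(T-t)\dd t+O(R(u)).
\]
The identity $\calK=Z+\calK(\calM-\frac12\calM^2)$ shows first that $\calK(T)-\calK_0(T)=O(a)$, and then that
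\[
\calK(T)=Z(T)+\calK_0(T)\calM(T)+O(a\|U(T)\|).
\]
Finally, the derivative of $\calK_0(t)\calM(t)\calK_0(T-t)$ is $\calK_0(t)(\dot\calM-\calF_1)\calK_0(T-t)$, and its integral over $[0,T]$ is $\calK_0(T)\calM(T)$. Combining these formulas proves~\eqref{eq:opexp}.

For~\eqref{eq:oprho}, integrate the term with $\dot\calM$ by parts three times, and the term with $[\calM,\dot\calM]=\sum_{i<j}\dot{\mathcal A}_{ij}[\calL_i,\calL_j]$ once. Each differentiation of the coefficients adds one commutator with $\calL_0$. The results are bounded by the first three terms of~\eqref{eq:rho}. The remaining terms of~\eqref{eq:opexp} are $O(a^2)=O(\rho(u))$.
\end{proof}

We apply the lemma to the Koopman generators and the observable $\iota$, and evaluate at the origin. For every vector field $h$, the function $\calK_0(t)(h\cdot\nabla)\calK_0(T-t)\iota$ has the value $e^{(T-t)A}h(0)$ there. Hence
\begin{equation}\label{eq:fexp}
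f(0,u)=\int_0^Te^{(T-t)A}\Big(Bu+\tfrac12[GU,Gu](0)+\tfrac12[GU,[GU,g_0]](0)\Big)\dd t+O(R(u))
\end{equation}
and
\begin{equation}\label{eq:fbound}
\|f(x,u)\|\le C(\|x\|+\rho(u)).
\end{equation}

We call a continuous map $F:\R^n\times\calW\to\R^n$ an \emph{$\varepsilon$-model} of $g$ if
\begin{equation}\label{eq:epsmodel}
\|F(x,u)-f(x,u)\|\le\varepsilon\big(\|x\|+\rho(u)\big)\qquad\forall\,x\in\R^n,\ u\in\calW .
\end{equation}
Let $\mathcal N_\eta$ be the set of plants $g'$ with $\|g'-g\|_{C^{n+24}(\overline\Omega)}\le\eta$.

\begin{proposition}\label{prop:error}
For every $\varepsilon>0$ there are $\eta,\nu_0,c_0>0$ such that the following holds for all $g'\in\mathcal N_\eta$.
\begin{enumerate}
\item[(i)] The sampled-data map $f'$ of $g'$ is an $\varepsilon$-model of $g$.
\item[(ii)] Let $\delta\in(0,1)$, $\nu\ge\nu_0$ and $d\ge c_0\nu^{4n+48}/\delta$. If the data are generated by $g'$, then $\hat f$ is an $\varepsilon$-model of $g$ with probability at least $1-\delta$.
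\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a general estimate.} Let $\hat\calL_0,\dots,\hat\calL_m$ be operators with propagator $\hat\calK_u$ such that, for some $\vartheta\in(0,1]$,
\begin{equation}\label{eq:close}
|(\hat\calL_i-\calL_i)\varphi|_j\le\vartheta|\varphi|_{j+1},\qquad
|\hat\calK_u(t)\varphi|_j\le c|\varphi|_j,\qquad j\in[0:10].
\end{equation}
We claim that
\begin{equation}\label{eq:F}
F(x,u)=x+\big((\hat\calK_u(T)-I)\iota\big)(x)-\big((\hat\calK_0(T)-I)\iota\big)(0)
\end{equation}
satisfies~\eqref{eq:epsmodel} with $\varepsilon=C\vartheta$, where $C$ depends on the family only through~$c$.

Let $\calK_u(s,t)=\calK_u(s)^{-1}\calK_u(t)$, which is the propagator of a shifted input. Then
\[
\Delta_u(t):=\hat\calK_u(t)-\calK_u(t)=\int_0^t\hat\calK_u(s)\big(\hat\calL^{u(s)}-\calL^{u(s)}\big)\calK_u(s,t)\dd s,
\]
so $|\Delta_u(t)\varphi|_j\le C\vartheta|\varphi|_{j+1}$. On pairs of functions, the operators
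\[
\begin{pmatrix}\hat\calL_i&(\hat\calL_i-\calL_i)/\vartheta\\0&\calL_i\end{pmatrix}
\quad\text{have the propagator}\quad
\begin{pmatrix}\hat\calK_u&\Delta_u/\vartheta\\0&\calK_u\end{pmatrix}.
\]
For the norms $|(\varphi,\psi)|_j=|\varphi|_j+|\psi|_{j+1}$, they satisfy the hypotheses of Lemma~\ref{lem:expansion} with a constant independent of $\vartheta$. The upper right block of~\eqref{eq:oprho} therefore gives $|(\Delta_u(T)-\Delta_0(T))\iota|_0\le C\vartheta\rho(u)$. By~\eqref{eq:fK} and $f(0,0)=0$,
\[
F(x,u)-f(x,u)=\big((\Delta_u(T)-\Delta_0(T))\iota\big)(x)+(\Delta_0(T)\iota)(x)-(\Delta_0(T)\iota)(0).
\]
Since $\|\Delta_0(T)\iota\|_{C^1}\le C\vartheta$, the claim follows.

\emph{Step 2: nearby plants.} Let $\eta\le1$. By~\eqref{eq:energy}, the generators $\calL_i'$ of $g'$ satisfy~\eqref{eq:close} with $\vartheta=C\eta$ and a fixed $c$. For them, \eqref{eq:F} equals $f'$. This proves~(i).

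\emph{Step 3: projection error.} The projection $P$ is orthogonal in every $H^s$, and $\|(I-P)\varphi\|_{H^s}\le C\nu^{-1}\|\varphi\|_{H^{s+1}}$. Write $\calL_i'-P\calL_i'P=(I-P)\calL_i'+P\calL_i'(I-P)$. For $1\le s\le n+22$, \eqref{eq:energy} gives
\begin{equation}\label{eq:galerkin}
\|(\calL_i'-P\calL_i'P)\varphi\|_{H^s}\le\frac C\nu\|\varphi\|_{H^{s+2}},\qquad
|\langle P\calL_i'P\varphi,\varphi\rangle_{H^s}|\le C\|\varphi\|_{H^s}^2 .
\end{equation}

\emph{Step 4: estimation error.} Define $\hat\calL_i\varphi=b^\top L_i\Psi$, where $P\varphi=b^\top\Psi$. Then $z(t)=(\hat\calK_u(t)\Psi)(x)$ solves the differential equation in~\eqref{eq:surrogate}, and \eqref{eq:F} equals~$\hat f$.

The matrix $XX^\top/d$ has mean $I$. The means of $Y^0X^\top/d$ and $(Y^i-Y^0)X^\top/d$ represent $P\calL_0'P$ and $P\calL_i'P$, and they have norm $O(\nu)$. Since $\|\Psi\|^2=M$ and $\|D\Psi\|^2\le n\nu^2M$, the mean squared Frobenius deviation is at most $M^2/d$ for the first matrix and at most $C\nu^2M^2/d$ for the others. Let $c_0$ be large. By Markov's inequality, with probability at least $1-\delta$, we have $\|XX^\top/d-I\|\le\frac12$ and
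\[
\|\hat\calL_i-P\calL_i'P\|_{L^2\to L^2}\le \frac{C\nu M}{\sqrt{d\delta}}\le\nu^{-(n+23)},\qquad i\in[0:m].
\]
These operators map into $\mathbb V$, where $\|\cdot\|_{H^s}\le C\nu^s\|\cdot\|_{L^2}$. Their norms on $H^s$ are thus at most $C/\nu$ for $s\le n+22$. Together with~\eqref{eq:galerkin}, Step~2 and Gronwall's inequality, this yields~\eqref{eq:close} with $\vartheta=C(\eta+1/\nu)$ and with $c$ independent of $\nu$. Step~1 now proves~(ii).
\end{proof}

We have not tried to optimize the exponent of $\nu$ or the order of smoothness.

\subsection{Problem formulation}

\noindent
We ask for which plants Algorithm~\ref{alg:mpc} with $F=\hat f$ is exponentially stabilizing, and whether any other method can handle more plants. The next two definitions describe the competitors. Both allow arbitrary inputs in $\calW$. A \emph{neighborhood} of $g$ is a $C^k(\overline\Omega)$-neighborhood in the set of plants, for some $k$.

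\begin{definition}\label{def:data}
A feedback $\mu:\R^n\to\calW$ \emph{stabilizes} a plant if $\sup_{\|x\|\le s}\|\mu(x)\|_\infty\to0$ as $s\to0$, and if there are $r,C>0$ and $\gamma\in(0,1)$ such that the sampled closed loop satisfies $\|x_k\|\le C\gamma^k\|x_0\|$ for all $k$ whenever $\|x_0\|\le r$.

The plant $g$ is \emph{stabilizable from data} if there are a neighborhood of $g$, a sample size $d$ and a rule that assigns a feedback to each data set~\eqref{eq:data}, with the following property. If the data are generated by a plant in the neighborhood, then the feedback stabilizes that plant with probability at least $2/3$.\footnote{The rule is assumed to be jointly Borel measurable in the data and the state. Success is then a co-analytic, hence universally measurable, event. This also holds jointly in the data and the parameter of the family~\eqref{eq:family}. Algorithm~\ref{alg:mpc} admits a Borel selection of minimizers by~\cite{BP73}.}
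\end{definition}

Without the neighborhood, a rule could ignore the data and return a feedback designed for $g$. The feedback may be discontinuous, and $r$, $C$, $\gamma$ may depend on the plant and on the data. The second definition admits memory, and with it online identification.

\begin{definition}\label{def:robust}
The plant $g$ is \emph{robustly stabilizable} if there are maps $u_k=\mu_k(y_0,\dots,y_k)\in\calW$, a neighborhood of $g$, and constants $\eta,r,C,\alpha>0$, $\gamma\in(0,1)$ with the following property. For every plant in the neighborhood, every $\|x_0\|\le r$ and all measurements with $\|y_k-x_k\|\le\eta\|x_k\|$,
\[
\|x_k\|\le C\gamma^k\|x_0\|\quad\text{and}\quad\|u_k\|_\infty\le C\|x_0\|^\alpha\qquad\forall\,k\in\mathbb N_0 .
\]
\end{definition}

The answer depends only on the derivatives of $g$ of order at most two at the origin. Let
\[
\calC:=\{\pm g_i(0)\}\cup\{[g_i,g_j](0)\}\cup\{[Gw,[Gw,g_0]](0):w\in\R^m\},
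\]
where $i,j$ range over $[1:m]$. The last two sets consist of the brackets in the Goh and Legendre--Clebsch conditions of optimal control~\cite{AS04}. The first two sets are symmetric about the origin, while the third need not be.

\begin{definition}[Second-order Hautus condition]\label{def:H}
The plant satisfies \emph{(H)} if the following holds whenever $p^\top A=\lambda p^\top$ with $p\neq0$ and $\operatorname{Re}\lambda\ge0$.
\begin{enumerate}
\item[(H1)] If $\lambda$ and $p$ are real, then $p^\top v<0$ for some $v\in\calC$.
\item[(H2)] If $\lambda$ is not real, then $p^\top v\ne0$ for some $v\in\calC$.
\end{enumerate}
\end{definition}

With $\{\pm g_i(0)\}$ in place of $\calC$, this is the Hautus test for stabilizability of $(A,B)$.

\section{Exponential stability of surrogate-based MPC}\label{sec:stability}

\noindent
Following the plan of~\cite{BGSW}, we derive stability from cost controllability. We call $g$ \emph{locally cost controllable} if there are $r_0,\Gamma_0>0$ such that
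\begin{equation}\label{eq:cc}
\min_{u_0,\dots,u_{N-1}\in\calW_K}\ \sum_{k=0}^{N-1}\ell_0(x_k,u_k)\le\Gamma_0\|x_0\|^2\qquad\forall\,N\in\mathbb N,\ \|x_0\|\le r_0,
\end{equation}
where $x_{k+1}=f(x_k,u_k)$. The first step is a version of Brammer's argument~\cite{Bra72}. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues with nonnegative real part.

\begin{lemma}\label{lem:cone}
Let (H) hold. Then there are finitely many $v_l\in\calC$ and pairwise distinct $t_l\in(0,\infty)\setminus T\mathbb N$ such that every vector in $\ran\Pi$ is a nonnegative combination of the vectors $\Pi e^{t_lA}v_l$.
\end{lemma}

\begin{proof}
The closed convex cone
\[
\mathcal P=\{p\in\ran\Pi^\top:\ p^\top e^{tA}v\ge0\ \ \forall\,t\ge0,\ v\in\calC\}
\]
is invariant under $e^{tA^\top}$ for $t\ge0$. The subspace $\mathcal P\cap(-\mathcal P)$ is $A^\top$-invariant and annihilates $\calC$. If it were nontrivial, its complexification would contain an eigenvector violating~(H). Hence $\mathcal P$ is pointed.

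Suppose that $\mathcal P\neq\{0\}$. Brouwer's theorem, applied to a compact base of $\mathcal P$, gives an eigenvector $p\in\mathcal P$ of $e^{tA^\top}$. For small $t>0$, the logarithmic series shows that $p$ is also an eigenvector of $A^\top$. This contradicts~(H1).

Thus $\mathcal P=\{0\}$. By separation, the convex cone generated by all $\Pi e^{tA}v$ equals $\ran\Pi$. Finitely many generators suffice to represent a basis of $\ran\Pi$ and its negative. Positive spanning persists under small perturbations, so the times can be adjusted as claimed.
\end{proof}

The next proof shows that a displacement of size $s$ along any element of $\calC$ can be produced with $\rho(u)=O(s)$.

\begin{proposition}\label{prop:cc}
If (H) holds, then $g$ is locally cost controllable.
\end{proposition}

\begin{proof}
\emph{Step 1: pulses.} Let $h$ take the values $1,-3,3,-1$ on the four unit intervals of $[0,4)$ and vanish elsewhere. Since $h$ is a third difference, $h^{[1]}$, $h^{[2]}$ and $h^{[3]}$ are supported in $[0,4]$. Direct integration gives
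\[
\int h^{[1]}(t)^2\dd t=\tfrac83,\qquad
\int h^{[1]}(t)h(t-1)\dd t=-\int h^{[1]}(t-1)h(t)\dd t=\tfrac52 .
\]
To $v\in\calC$ we assign a shape $\phi$ and an exponent $\beta$:
\[
\begin{array}{llll}
\text{(I)}&v=\pm g_i(0):&\phi=\pm\mathbf 1_{[0,1)}\,e_i,&\beta=3,\\[2pt]
\text{(II)}&v=[g_i,g_j](0),\ i\ne j:&\phi=\sqrt{2/5}\,\big(h\,e_i+h(\cdot-1)\,e_j\big),&\beta=6,\\[2pt]
\text{(III)}&v=[Gw,[Gw,g_0]](0):&\phi=\sqrt{3/4}\;h\,w,&\beta=8.
\end{array}
\]
The \emph{pulse} for $v$ with weight $c>0$ at time $\tau$ is $t\mapsto b\,\phi((t-\tau)/b^2)$, where $b=c^{1/\beta}$. Its $j$-fold integral is $b^{1+2j}\phi^{[j]}((t-\tau)/b^2)$. The normalizations are chosen so that, for a single pulse, the vector $cv$ equals $\int Bu\dd t$ in case~(I), $\frac12\int[GU,Gu](0)\dd t$ in case~(II), and $\frac12\int[GU,[GU,g_0]](0)\dd t$ in case~(III).

Let $u$ be a sum of at most $n$ pulses for fixed $v_l\in\calC$, at fixed distinct times $\tau_l\in(0,T)$, with weights $c_l=O(s)$. For small $s$, their supports are disjoint and $u\in\calW_K$, because $u$ has at most $5n+(n+1)$ pieces. We claim that
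\begin{equation}\label{eq:pulse}
\rho(u)=O(s),\qquad f(0,u)=\sum\nolimits_lc_le^{(T-\tau_l)A}v_l+O(s^{9/8}).
\end{equation}

Every pulse has $b=O(s^{1/8})$, so $\|u\|_\infty^8=O(s)$ and $\|u\|_{L^1}=O(s^{3/8})$. A pulse of type~(I) contributes $O(s)$ to each $u^{[j]}$, uniformly in time. A pulse of type~(II) or~(III) contributes to $u^{[1]},u^{[2]},u^{[3]}$ only during the pulse. It satisfies
\[
\|U\|_{L^2}^2=O(b^8),\qquad\|u^{[2]}\|_\infty=O(b^5),\qquad\|u^{[3]}\|_{L^1}=O(b^9).
\]
The area $\mathcal A$ of a single pulse is $O(s)$ for type~(II) and zero for the other types. Interactions between pulses involve a pulse of type~(I) and add $O(s\|u\|_{L^1})=O(s^{11/8})$ to $\mathcal A$. These bounds give $\rho(u)=O(s)$, $a(u)=O(s^{1/2})$ and $R(u)=O(s^{9/8})$.

It remains to evaluate the integral in~\eqref{eq:fexp}. During the $l$-th pulse, $e^{(T-t)A}=e^{(T-\tau_l)A}+O(s^{1/4})$. The intended term of this pulse is thus $c_le^{(T-\tau_l)A}v_l+O(s^{5/4})$. After three integrations by parts, the linear term of a pulse of type~(II) or~(III) is $O(b^9)=O(s^{9/8})$. The last bracket term of a pulse of type~(II) is $O(b^8)=O(s^{4/3})$. All bracket terms involving a pulse of type~(I) are $O(s^{11/8})$. This proves~\eqref{eq:pulse}.

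\emph{Step 2: contraction.} Take $v_l,t_l$ from Lemma~\ref{lem:cone} and an integer $J_1$ with $J_1T>\max_lt_l$. Let $\|x_0\|=s$. By Carath\'eodory's theorem for cones,
\[
\sum\nolimits_lc_l\Pi e^{t_lA}v_l=-\Pi e^{J_1TA}x_0
\]
has a solution $c_l\ge0$ that uses only linearly independent generators. Then at most $n$ weights are nonzero, and $c_l\le Cs$. Apply the corresponding pulses at the times $J_1T-t_l$. By~\eqref{eq:split} and~\eqref{eq:pulse},
\[
x_{J_1}=e^{J_1TA}x_0+\sum\nolimits_lc_le^{t_lA}v_l+O(s^{9/8}).
\]
The leading part is $O(s)$ and lies in the stable subspace $\ker\Pi$. After a fixed number $J_2$ of further periods with zero input, the state therefore has norm at most $s/2$, provided $s$ is small. The cost of these $J_1+J_2$ steps is $O(s^2)$. Repeating the maneuver and summing the geometric series proves~\eqref{eq:cc}.
\end{proof}

We now turn to the closed loop. Let $\mathcal D$ be the set of states that can be steered by~\eqref{eq:sampled} into every neighborhood of the origin, with inputs in $\calW_K$ and all sampled states in $\operatorname{int}(\bX_0)$. Under~\eqref{eq:cc}, $\mathcal D$ is a neighborhood of the origin. A sequence $(y_k)$ is an \emph{$\varepsilon$-trajectory} for the inputs $(u_k)$ if
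\[
\|y_{k+1}-f(y_k,u_k)\|\le\varepsilon(\|y_k\|+\rho(u_k))\qquad\forall\,k .
\]
Because the error bound and the cost involve the same functional, arguments in the spirit of~\cite{GMTT05,BGW14} apply. As in the quadratic setting of~\cite{MWPNG}, the admissible error does not depend on the horizon.

\begin{proposition}\label{prop:mpc}
Let $g$ be locally cost controllable, let $S\subset\mathcal D$ be compact, and let $\varrho>0$. Then there are $q,N_0,\varepsilon_0>0$, $\Gamma\ge1$ and a neighborhood $S'$ of $S$ with the following property. Let Algorithm~\ref{alg:mpc} run with an $\varepsilon_0$-model $F$ and a horizon $N\ge N_0$. If the measurements form an $\varepsilon_0$-trajectory for the applied inputs and $y_0\in S'$, then, for all $k$,
\[
\ell_0(y_k,u_k)\le\Gamma\Big(1-\frac1{2\Gamma}\Big)^k\|y_0\|^2\qquad\text{and}\qquad\dist(y_k,\bX_0)\le\varrho .
\]
\end{proposition}

\begin{proof}
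Let $(z_i)$ and $(z_i')$ be $\varepsilon$-trajectories for the same inputs $(w_i)$, with $z_0=z_0'$ and $\varepsilon\le1$. Then
\[
\|z_{i+1}-z_{i+1}'\|\le(L_f+1)\|z_i-z_i'\|+2\varepsilon(\|z_i\|+\rho(w_i)).
\]
For each $J$ there is consequently a constant $C_J$ with
\begin{equation}\label{eq:compare}
\|z_j-z_j'\|\le C_J\,\varepsilon\Big(\sum\nolimits_{i<j}\ell_0(z_i,w_i)\Big)^{1/2},\qquad j\le J .
\end{equation}
Let $V$ be the optimal value function of Step~(2) of the algorithm. We decrease $\varepsilon_0$ finitely many times below, independently of $N$ and $F$.

\emph{Step 1: cost controllability is preserved.} Let $\|z_0\|\le r_0$ and $J\ge16\Gamma_0$. An optimal trajectory in~\eqref{eq:cc} with horizon $J+1$ has $\|z_j\|\le\|z_0\|/4$ for some $j\in[1:J]$. By~\eqref{eq:compare}, for small $\varepsilon_0$, the trajectory of $F$ with the same inputs satisfies $\|z_j'\|\le\|z_0\|/2$ and $\sum_{i<j}\ell_0(z_i',w_i)\le2\Gamma_0\|z_0\|^2$. Iteration gives an infinite trajectory of $F$ with $\ell_0$-cost at most $\Gamma_1\|z_0\|^2$, where $\Gamma_1=3\Gamma_0\ge1$. For a suitable $r\in(0,r_0]$, it stays in $\bX_0$ whenever $\|z_0\|\le r$. Its $\ell$-cost then obeys the same bound for every~$q$.

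\emph{Step 2: a sublevel set.} By compactness and continuity, there are a compact neighborhood $S'$ of $S$ and finitely many input sequences with the following property. Under $f$, each point of $S'$ is steered by one of them to a state of norm at most $r/2$, at a uniformly positive distance from $\R^n\setminus\bX_0$. By~\eqref{eq:compare}, for small $\varepsilon_0$, the corresponding trajectory of $F$ stays in $\bX_0$ and ends at a state of norm at most $r$. Together with Step~1, this gives $V\le c$ on $S'$, where $c$ does not depend on $q$, $N$ or $F$. Set $q=c/\varrho^2$ and $\Gamma=\max\{\Gamma_1,c/r^2\}$. Then
\begin{equation}\label{eq:sublevel}
V(y)\le c\quad\Longrightarrow\quad V(y)\le\Gamma\|y\|^2\ \text{ and }\ \dist(y,\bX_0)\le\varrho .
\end{equation}

\emph{Step 3: decrease.} Fix an integer $J\ge16\Gamma_1\Gamma$ and put $N_0=J+1$. Suppose that $v:=V(y_k)\le c$, and let $(z_i,w_i)$ be the optimal prediction at time $k$. Some $j\in[1:J]$ satisfies $\|z_j\|^2\le v/J$. Define $z_0'=y_k$, $z_1'=y_{k+1}$, and $z_{i+1}'=F(z_i',w_i)$ for $i\ge1$. This is an $\varepsilon_0$-trajectory, so $\|z_i'-z_i\|\le C_J\varepsilon_0\sqrt v$ for $i\le j$. For small $\varepsilon_0$, we obtain $\|z_j'\|^2\le4v/J\le r^2$.

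As a candidate at $y_{k+1}$, use $w_1,\dots,w_{j-1}$, followed by the inputs of Step~1. Since $\sqrt\ell$ is Lipschitz in $x$ with constant $\sqrt{1+q}$,
\begin{align*}
V(y_{k+1})&\le\sum_{i=1}^{j-1}\ell(z_i',w_i)+\Gamma_1\|z_j'\|^2
\le v-\|y_k\|^2+C\varepsilon_0v+\frac{4\Gamma_1}Jv\\
&\le\Big(1-\frac1\Gamma+C\varepsilon_0+\frac1{4\Gamma}\Big)v ,
\end{align*}
where $C$ depends only on $J$, $q$ and $L_f$. For small $\varepsilon_0$, the last factor is at most $1-1/(2\Gamma)$. Induction, \eqref{eq:sublevel} and $\ell_0(y_k,u_k)\le V(y_k)$ complete the proof.
\end{proof}

Combining the three propositions gives our first main result.

\begin{theorem}[Exponential stability of EDMD-based MPC]\label{thm:mpc}
Let Assumption~\ref{ass:escape} hold, and let $g$ be locally cost controllable, which is the case under~(H). For every compact $S\subset\mathcal D$ there are $q,N_0,\nu_0,c_0,\eta,C>0$ and $\gamma\in(0,1)$ with the following property.

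Let $\delta\in(0,1)$ and $\nu\ge\nu_0$, and let $\hat f$ be computed from $d\ge c_0\nu^{4n+48}/\delta$ samples of a plant in $\mathcal N_\eta$. With probability at least $1-\delta$, Algorithm~\ref{alg:mpc} with $F=\hat f$ ensures
\begin{equation}\label{eq:result}
x_k\in\bX,\qquad\|x_k\|+\|u_k\|_\infty^8\le C\gamma^k\|x_0\|\qquad\forall\,k\in\mathbb N_0,
\end{equation}
simultaneously for all $N\ge N_0$, all controlled plants in $\mathcal N_\eta$, all $x_0\in S$, and all measurements with $\|y_k-x_k\|\le\eta\|x_k\|$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:mpc} with $\varrho=\frac12\dist(\bX_0,\R^n\setminus\bX)$. Let $\varepsilon\le\min\{\varepsilon_0,\frac12\}$, and take $\eta\le\varepsilon$, $\nu_0$ and $c_0$ from Proposition~\ref{prop:error}. With probability at least $1-\delta$, the surrogate is an $\varepsilon$-model. The map $f'$ of the controlled plant is an $\varepsilon$-model as well. Using $\|x_k\|\le2\|y_k\|$ and~\eqref{eq:fbound}, we get
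\begin{align*}
\|y_{k+1}-f(y_k,u_k)\|&\le\varepsilon\|f'(x_k,u_k)\|+\varepsilon(\|x_k\|+\rho(u_k))+\varepsilon L_f\|x_k\|\\
&\le C\varepsilon(\|y_k\|+\rho(u_k)).
\end{align*}
For small $\varepsilon$, the measurements thus form an $\varepsilon_0$-trajectory with $y_0\in S'$. Proposition~\ref{prop:mpc} and $\|u\|_\infty^8\le\rho(u)$ give the estimate in~\eqref{eq:result}. They also give $\|x_k-y_k\|<\varrho$ for small $\varepsilon$, and hence $x_k\in\bX$. In particular, the cut-off does not affect the closed loop.
\end{proof}

By Gronwall's inequality, $\|x(t)\|\le C(\|x_k\|+\|u_k\|_\infty)$ for $t\in[kT,(k+1)T]$. The state therefore converges exponentially in continuous time, too. The linear dependence on $\|x_0\|$ and the constraint $x\in\bX$ are asserted only at the sampling instants.

\section{Necessity of the second-order Hautus condition}\label{sec:necessity}

\noindent
We now show that the competitors of Definitions~\ref{def:data} and~\ref{def:robust} cannot make use of the terms hidden in the remainder of~\eqref{eq:fexp}. For controllers with memory, we need the condition
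\begin{equation}\label{eq:nyquist}
|\operatorname{Im}\tilde\lambda|\,T<\pi\quad\text{for at least one eigenvalue $\tilde\lambda$ of $A$}.
\end{equation}
It holds for small $T$, and for every $T$ if $A$ has a real eigenvalue.

Fix a unit vector $e\in\R^n$. If~\eqref{eq:nyquist} holds, choose it with $\tilde p^\top e\ne0$ for a left eigenvector $\tilde p$ of $\tilde\lambda$. For $\theta=(\theta_0,\dots,\theta_{m+1})$, define the plant
\begin{equation}\label{eq:family}
g_0^\theta(x)=g_0(x)+\theta_0x+\theta_{m+1}\|x\|^2e,\qquad g_i^\theta(x)=g_i(x)+\theta_ie,\quad i\in[1:m].
\end{equation}
We cut it off as before and denote its sampled-data map by $f^\theta$. Its linearization is $A_\theta=A+\theta_0I$, $B_\theta=B+e\,(\theta_1,\dots,\theta_m)$. The estimates~\eqref{eq:split} and~\eqref{eq:fexp} hold for $f^\theta$, locally uniformly in $\theta$. We use the boxes
\[
Q_s(\kappa,c)=\{\theta:\ |\theta_0|\le s^\kappa,\ |\theta_i|\le c\ \ \forall\,i\in[1:m+1]\}
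\]
and the standard interpolation inequality on an interval of length $\tau$,
\begin{equation}\label{eq:interp}
\|\varphi^{(j)}\|_\infty\le C_l\big(\tau^{-j}\|\varphi\|_\infty+\tau^{l-j}\|\varphi^{(l)}\|_\infty\big),\qquad0\le j<l .
\end{equation}
The key lemma states that an input which moves many plants by $O(s)$ has a negligible remainder.

\begin{lemma}\label{lem:key}
Let $s_k\searrow0$, and let $u_k\in\calW$ satisfy $\|u_k\|_\infty\to0$. Then $R(u_k)=o(s_k)$ in each of the following cases.
\begin{enumerate}
\item[(A)] For each $\theta$ in a set $\Theta$ of positive Lebesgue measure, $f^\theta(0,u_k)=O(s_k)$, with a constant that may depend on $\theta$.
\item[(B)] Condition~\eqref{eq:nyquist} holds, $\|u_k\|_\infty=O(s_k^\alpha)$ for some $\alpha>0$, and there is $c>0$ such that, for every $\kappa>0$, $f^\theta(0,u_k)=O(s_k)$ uniformly on $Q_{s_k}(\kappa,c)$.
\end{enumerate}
\end{lemma}

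\begin{proof}
Suppose not. Along a subsequence, we then have $s_k=O(R(u_k))$. With $a_k=a(u_k)$, this implies $a_k>0$ and $s_k=O(a_k^2)$, while $a_k\to0$. Passing to a further subsequence, we may assume that
\[
\frac{U_k(T)}{a_k}\to\zeta,\qquad\frac{U_k}{a_k}\rightharpoonup W\ \text{ in }L^2,\qquad
\frac{U_kU_k^\top}{a_k^2}\dd t\overset{*}{\rightharpoonup}\Sigma,
\]
where $\Sigma$ is a positive semidefinite matrix-valued measure on $[0,T]$.

\emph{Step 1: the linear response vanishes in the limit.} Put
\[
\Lambda_k(\theta)=\frac1{a_k}\int_0^Te^{(T-t)A_\theta}B_\theta u_k\dd t .
\]
An integration by parts shows that $\Lambda_k$ and all its derivatives are locally bounded, uniformly in $k$, and converge to those of the analytic function
\[
\Lambda(\theta)=B_\theta\zeta+\int_0^Te^{(T-t)A_\theta}A_\theta B_\theta W\dd t .
\]
By~\eqref{eq:fexp}, $\Lambda_k(\theta)=f^\theta(0,u_k)/a_k+O(\|u_k\|_\infty)$.

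In case~(A), $\Lambda$ therefore vanishes on $\Theta$, and hence everywhere. In case~(B), $\Lambda_k=O(s_k^{\beta})$ on $Q_{s_k}(\kappa,c)$, where $\beta=\min\{\alpha,\frac12\}$. By~\eqref{eq:interp} with $l=j+1$, we have $\partial_{\theta_0}^j\Lambda_k=O(s_k^{\beta-\kappa j}+s_k^\kappa)$ on this box. Since $\kappa>0$ is arbitrary, $\partial_{\theta_0}^j\Lambda=0$ for all $j\ge0$ at all points with $\theta_0=0$ and $|\theta_i|\le c$. Again $\Lambda\equiv0$.

\emph{Step 2: the inputs oscillate.} Differentiate $\Lambda\equiv0$ with respect to $\theta_i$, $i\in[1:m]$. This gives
\[
(A+\theta_0I)\Phi(\theta_0)=-\zeta_ie,\qquad\Phi(\theta_0):=\int_0^Te^{(T-t)\theta_0}e^{(T-t)A}e\,W_i(t)\dd t,
\]
first for real and then for complex $\theta_0$. The entire function $\Phi$ thus tends to zero at infinity, and it vanishes by Liouville's theorem. Hence $\zeta_i=0$, and $W_i=0$ by injectivity of the Laplace transform.

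Weak convergence of $U_k/a_k$ to zero implies $\|u_k^{[2]}\|_\infty=o(a_k)$, by the Arzel\`a--Ascoli theorem. We conclude that $R(u_k)=o(a_k^2)$, and so $s_k=o(a_k^2)$. Moreover, $\|U_k\|_{L^2}/a_k\to1$, so $\tr\Sigma$ is a probability measure.

\emph{Step 3: the quadratic response is too large.} Let $\theta$ and $\theta'$ differ only in the last coordinate. Then only the last bracket in~\eqref{eq:fexp} changes, and
\[
f^\theta(0,u_k)-f^{\theta'}(0,u_k)=(\theta_{m+1}-\theta_{m+1}')\int_0^Te^{(T-t)A_\theta}e\,\|B_\theta U_k\|^2\dd t+o(a_k^2).
\]
If both terms on the left are $O(s_k)$, division by $a_k^2$ yields
\[
\Xi(\theta_0,\dots,\theta_m):=\int_{[0,T]}e^{(T-t)A_\theta}e\ \mathrm d\tr(B_\theta\Sigma B_\theta^\top)(t)=0 .
\]
The function $\Xi$ is analytic. Its Laplacian with respect to $\theta_1,\dots,\theta_m$ is
\begin{equation}\label{eq:laplacian}
2\int_{[0,T]}e^{(T-t)\theta_0}e^{(T-t)A}e\ \mathrm d\tr\Sigma(t).
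\end{equation}

In case~(A), Fubini's theorem provides such pairs $\theta\ne\theta'$ in $\Theta$ for a set of $(\theta_0,\dots,\theta_m)$ of positive measure. Hence $\Xi\equiv0$, and \eqref{eq:laplacian} vanishes for all $\theta_0$. The vector measure $e^{(T-t)A}e\ \mathrm d\tr\Sigma$ is then zero, which is impossible.

In case~(B), \eqref{eq:laplacian} vanishes for $\theta_0=0$. Multiplication by $\tilde p^\top$ gives $\int e^{(T-t)\tilde\lambda}\,\mathrm d\tr\Sigma=0$. This is impossible as well, because by~\eqref{eq:nyquist} the integrand takes its values in an open half-plane whose boundary contains zero.
\end{proof}

We can now prove the characterization.

\begin{theorem}[Exact range of EDMD-based MPC]\label{thm:main}
Let $g$ be a plant satisfying Assumption~\ref{ass:escape}. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The plant satisfies the second-order Hautus condition~(H).
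\item[(b)] It is locally cost controllable in the sense of~\eqref{eq:cc}.
\item[(c)] It is stabilizable from data by Algorithm~\ref{alg:mpc} with the EDMD surrogate~\eqref{eq:surrogate}, for suitable $q$, $N$, $\nu$ and $d$.
\item[(d)] It is stabilizable from data by some rule (Definition~\ref{def:data}).
\end{enumerate}
They imply the following statement, and are equivalent to it if~\eqref{eq:nyquist} holds.
\begin{enumerate}
\item[(e)] The plant is robustly stabilizable (Definition~\ref{def:robust}).
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is Proposition~\ref{prop:cc}. Theorem~\ref{thm:mpc}, with a small ball $S$ and $\delta=1/3$, gives (b)$\Rightarrow$(c). Fixing one data set for which~\eqref{eq:result} holds gives (b)$\Rightarrow$(e) with $\alpha=1/8$. The implication (c)$\Rightarrow$(d) is trivial.

For the rest of the proof, suppose that $(\lambda,p)$ violates~(H). Then $p^\top B=0$ and $p^\top[g_i,g_j](0)=0$ for $i,j\in[1:m]$. Furthermore, $p^\top[Gw,[Gw,g_0]](0)$ is nonnegative for all $w$ if $\lambda$ is real, and zero otherwise. Choose $\bar x\in\R^n$ and scale $p$ such that $p^\top\bar x=1$, keeping the sign of $p$ in the real case.

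Consider trajectories of $f$ with $x_0=s\bar x$ as $s\searrow0$. Suppose that $x_j=O(s)$, $\|u_j\|_\infty\to0$ and $R(u_j)=o(s)$. Then~\eqref{eq:split} and~\eqref{eq:fexp} give
\begin{equation}\label{eq:mode}
\begin{aligned}
p^\top x_{j+1}&\ge e^{\lambda T}p^\top x_j-o(s)&&\text{if $\lambda$ is real},\\
p^\top x_{j+1}&=e^{\lambda T}p^\top x_j+o(s)&&\text{otherwise}.
\end{aligned}
\end{equation}
If this applies to all steps before time $j$, then $\operatorname{Re}\lambda\ge0$ implies
\begin{equation}\label{eq:lower}
|p^\top x_j|\ge s-o(s).
\end{equation}
For a sufficiently large fixed $j$, \eqref{eq:lower} contradicts $\|x_j\|\le C\gamma^j\|x_0\|$. To refute (d) or~(e), it therefore suffices to show that $R(u_j)=o(s)$ for each $j$ along the closed loop of $g$.

\emph{Statement (d) fails.} Assume that a rule as in Definition~\ref{def:data} exists, and let $\mathbb P_\theta$ be the law of the data for $g^\theta$. The noise is Gaussian, and the means depend on $\theta$ continuously, uniformly on $\Omega$. There is thus a ball of parameters around zero on which $g^\theta$ lies in the given neighborhood and $|\mathbb P_\theta(E)-\mathbb P_0(E)|\le1/6$ for all events $E$. For each $\theta$ in this ball, the feedback stabilizes both $g$ and $g^\theta$ with $\mathbb P_0$-probability at least
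\[
\tfrac23+\big(\tfrac23-\tfrac16\big)-1=\tfrac16 .
\]
By Fubini's theorem, some data set produces a feedback $\mu$ that stabilizes $g$ and all $g^\theta$ with $\theta$ in a set $\Theta$ of positive measure.

Let $(x_j)$ be the closed loop of $g$ under $\mu$ with $x_0=s\bar x$, and let $u_j=\mu(x_j)$. For $\theta\in\Theta$, stability of $g^\theta$ gives $f^\theta(x_j,u_j)=O(\|x_j\|)=O(s)$. By Lipschitz continuity, $f^\theta(0,u_j)=O(s)$. Lemma~\ref{lem:key}(A) yields $R(u_j)=o(s)$, as required.

\emph{Statement (e) fails under~\eqref{eq:nyquist}.} Assume that a controller as in Definition~\ref{def:robust} exists. Let $(x_j,u_j)$ be its closed loop with $g$, exact measurements and $x_0=s\bar x$. Let $(x_j^\theta)$ be the response of $g^\theta$ to the same initial state and the same inputs. We prove by induction on $j$ that $R(u_i)=o(s)$ for $i<j$, and that there are $c_j,C_j>0$ with the following property: for all $\kappa>0$ and $c\in(0,c_j]$,
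\begin{equation}\label{eq:mimic}
\sup_{\theta\in Q_s(\kappa,c)}\|x_j^\theta-x_j\|\le C_j\,c\,s\qquad\text{for all sufficiently small }s .
\end{equation}
The case $j=0$ is trivial. Assume the claim up to $j$.

By~\eqref{eq:lower}, $\|x_i\|\ge s/(2\|p\|)$ for $i\le j$ and small $s$. Hence there is $\bar c\in(0,c_j]$ such that, for every $\kappa>0$, all small $s$ and all $\theta\in Q_s(\kappa,\bar c)$, the plant $g^\theta$ lies in the given neighborhood and
\[
\|x_i-x_i^\theta\|\le\eta\|x_i^\theta\|,\qquad i\le j .
\]
Thus $x_0,\dots,x_j$ are admissible measurements for the plant $g^\theta$. The controller responds to them with $u_0,\dots,u_j$, so $x_{j+1}^\theta=O(s)$ by Definition~\ref{def:robust}. Consequently,
\begin{equation}\label{eq:box}
\|f^\theta(0,u_j)\|\le Cs\qquad\text{on }Q_s(\kappa,\bar c)
\end{equation}
for small $s$, with $C$ independent of $\kappa$. Lemma~\ref{lem:key}(B) gives $R(u_j)=o(s)$.

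It remains to prove~\eqref{eq:mimic} for $j+1$. Let $b=\|u_j\|_\infty=O(s^\alpha)$. For every $l$, locally uniformly in $\theta$,
\begin{equation}\label{eq:derivs}
\partial_{\theta_0}^lf^\theta(0,u_j)=O(1),\qquad\partial_{\theta_i}^lf^\theta(0,u_j)=O(b^l),\quad i\in[1:m+1].
\end{equation}
This is trivial for $b=0$. For $b>0$, it follows from smooth dependence on parameters. Indeed, for $i\in[1:m]$, the parameter $\theta_i$ enters the differential equation as $b\theta_i$ times a component of the bounded signal $u_j/b$. For $i=m+1$, the rescaled solution $\xi=x/b$ is bounded and satisfies
\[
\dot\xi=b^{-1}g_0(b\xi)+\theta_0\xi+G^\theta(b\xi)\,u_j/b+(b\theta_{m+1})\|\xi\|^2e .
\]
All derivatives of the right-hand side with respect to $\xi$ and $b\theta_{m+1}$ are locally bounded, uniformly in small $b$. This proves~\eqref{eq:derivs}.

Now combine~\eqref{eq:interp}, \eqref{eq:box} and~\eqref{eq:derivs}, one variable at a time. For $i\ge1$, we use the interval $[-\bar c,\bar c]$ and $l\ge\max\{2,1/\alpha\}$. This gives $\|\partial_{\theta_i}f^\theta(0,u_j)\|\le Cs$ on $Q_s(\kappa,\bar c)$, with $C$ independent of $\kappa$. For $\theta_0$, we use~\eqref{eq:box} with $\kappa/2$ in place of $\kappa$, and a large $l$. This gives $\partial_{\theta_0}f^\theta(0,u_j)=O(s^{1-\kappa/2})$. For $c\le\bar c$, it follows that
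\[
\sup_{\theta\in Q_s(\kappa,c)}\|f^\theta(0,u_j)-f(0,u_j)\|\le Ccs+O(s^{1+\kappa/2}).
\]
Finally, \eqref{eq:split} shows that
\[
x_{j+1}^\theta-x_{j+1}=e^{TA}(x_j^\theta-x_j)+f^\theta(0,u_j)-f(0,u_j)+o(s)
\]
uniformly on $Q_s(\kappa,c)$. Hence~\eqref{eq:mimic} holds for $j+1$ with $c_{j+1}=\bar c$, which completes the induction and the proof.
\end{proof}

Condition (H) involves neither $T$ nor $\bU$. As long as Assumption~\ref{ass:escape} holds, stabilizability from data is therefore independent of the sampling period and of the input bounds.

\section{Examples}\label{sec:examples}

\noindent
Every plant with a stabilizable linearization satisfies~(H). This includes the van der Pol oscillator simulated in~\cite{BGSW}. The next three plants have non-stabilizable linearizations, and Theorem~\ref{thm:mpc} applies to all of them with the same input cost.

The differential-drive robot is given by
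\[
\dot x_1=u_1\cos x_3,\qquad\dot x_2=u_1\sin x_3,\qquad\dot x_3=u_2 .
\]
Here $A=0$, and $\calC$ contains $\pm e_1$, $\pm e_3$ and $\pm[g_1,g_2](0)=\mp e_2$. Thus (H) holds. The controller needs neither privileged coordinates nor the information that the drift is zero. For this robot, and with free switching times, data can take the place of the geometric knowledge used in~\cite{RBE24}.

A rigid body with torques about two principal axes obeys
\[
\dot\omega_1=k_1\omega_2\omega_3+u_1,\quad\dot\omega_2=k_2\omega_1\omega_3+u_2,\quad\dot\omega_3=k_3\omega_1\omega_2,\quad\dot\psi=E(\psi)\omega,
\]
where $\psi\in\R^3$ are local attitude coordinates and $E(0)=I$. The only eigenvalue of $A$ is zero, and every left eigenvector has zero $\psi$-component. The Legendre--Clebsch bracket is $2k_3w_1w_2$ times the unit vector in the direction of $\omega_3$, and $w_1w_2$ takes both signs. Hence (H) holds if and only if $k_3\neq0$.

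Uncontrollable modes may even be exponentially unstable. The plant
\[
\dot x_1=u,\qquad\dot x_2=x_2-x_3+x_1^2,\qquad\dot x_3=x_2+x_3
\]
has the uncontrollable eigenvalues $1\pm\mathrm i$, with left eigenvectors $(0,1,\pm\mathrm i)^\top$. Since $[g_1,[g_1,g_0]](0)=2e_2$, it satisfies~(H), although the input can push $x_2$ in one direction only.

Controllability does not imply~(H). The kinematic car in chained form,
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2u_1,\qquad\dot x_4=x_3u_1,
\]
violates (H1) with $p=e_4$. The obstruction can be seen directly. If the drift $\epsilon\|x\|^2e_4$ with $\epsilon>0$ is added, then
\[
\tfrac{\mathrm d}{\mathrm dt}(x_4-x_1x_3)=\epsilon\|x\|^2-x_1x_2u_1\ge0\qquad\text{whenever }|u_1|\le2\epsilon .
\]
Finitely many noisy samples cannot exclude such a drift. The prior knowledge that there is none, on which the robust designs of~\cite{BR95,MS99} rely, is therefore essential.

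Finally, consider the differential-drive robot with acceleration inputs from~\cite{RBE24},
\[
\dot x=(x_4\cos x_3,\ x_4\sin x_3,\ x_5,\ u_1,\ u_2)^\top .
\]
Here $\calC=\{0,\pm e_4,\pm e_5\}$, and $p=e_2$ violates~(H1). Both this robot and the car have the eigenvalue zero, so~\eqref{eq:nyquist} holds. By Theorem~\ref{thm:main}, they are neither stabilizable from data nor robustly stabilizable. This does not exclude convergence to a small neighborhood of the origin, as observed in the experiments of~\cite{RBE24}.

\section{Conclusions}\label{sec:conclusions}

\noindent
Measuring both the model error and the input cost by the functional $\rho$ extends the approach of~\cite{BGSW} beyond stabilizable linearizations. For smooth control-affine plants with a known equilibrium, the resulting EDMD-based MPC scheme stabilizes from noisy data exactly those plants that satisfy the second-order Hautus condition. No rule in the sense of Definition~\ref{def:data} covers more plants. Under~\eqref{eq:nyquist}, neither does any controller with memory in the sense of Definition~\ref{def:robust}.

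The results are qualitative. The scheme requires global minimizers of a nonconvex problem, its switching intervals may shrink to zero near the equilibrium, and our sample bound is far from practical. The necessity statements concern exponential stability at the sampling instants with vanishing inputs. They leave open which plants can be stabilized from data in a weaker sense, or with prior structural knowledge.

\begin{thebibliography}{99}

\bibitem{AS04}
A.~A. Agrachev and Y.~L. Sachkov.
\newblock {\em Control Theory from the Geometric Viewpoint}.
\newblock Springer, 2004.

\bibitem{BR95}
M.~K. Bennani and P.~Rouchon.
\newblock Robust stabilization of flat and chained systems.
\newblock In {\em European Control Conference}, pages 2642--2646, 1995.

\bibitem{BGW14}
A.~Boccia, L.~Gr\"une, and K.~Worthmann.
\newblock Stability and feasibility of state constrained {MPC} without stabilizing terminal constraints.
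\newblock {\em Systems \& Control Letters}, 72:14--21, 2014.

\bibitem{BGSW}
L.~Bold, L.~Gr\"une, M.~Schaller, and K.~Worthmann.
\newblock Data-driven {MPC} with stability guarantees using extended dynamic mode decomposition.
\newblock {\em IEEE Transactions on Automatic Control}, 70, 2025. arXiv:2308.00296.

\bibitem{Bra72}
R.~F. Brammer.
\newblock Controllability in linear autonomous systems with positive controllers.
\newblock {\em SIAM Journal on Control}, 10(2):339--353, 1972.

\bibitem{BP73}
L.~D. Brown and R.~Purves.
\newblock Measurable selections of extrema.
\newblock {\em Annals of Statistics}, 1(5):902--912, 1973.

\bibitem{CGW20}
J.-M. Coron, L.~Gr\"une, and K.~Worthmann.
\newblock Model predictive control, cost controllability, and homogeneity.
\newblock {\em SIAM Journal on Control and Optimization}, 58(5):2979--2996, 2020.

\bibitem{CR17}
J.-M. Coron and I.~Rivas.
\newblock Quadratic approximation and time-varying feedback laws.
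\newblock {\em SIAM Journal on Control and Optimization}, 55(6), 2017.

\bibitem{Goh66}
B.~S. Goh.
\newblock Necessary conditions for singular extremals involving multiple control variables.
\newblock {\em SIAM Journal on Control}, 4(4):716--731, 1966.

\bibitem{GO77}
D.~Gottlieb and S.~A. Orszag.
\newblock {\em Numerical Analysis of Spectral Methods: Theory and Applications}.
\newblock SIAM, 1977.

\bibitem{GMTT05}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel.
\newblock Model predictive control: For want of a local control {L}yapunov function, all is not lost.
\newblock {\em IEEE Transactions on Automatic Control}, 50(5):546--558, 2005.

\bibitem{GP17}
L.~Gr\"une and J.~Pannek.
\newblock {\em Nonlinear Model Predictive Control}.
\newblock Springer, 2017.

\bibitem{KKB26}
E.~F.~P. Krendelsberger, J.~Krauspenhaar, L.~Bold, M.~Rosenfelder, P.~Eberhard, H.~Ebel, and K.~Worthmann.
\newblock Model predictive control: Systematic design tailored to nonholonomic systems.
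\newblock {\em Preprint arXiv:2610.29728}, 2026.

\bibitem{LAN04}
D.~A. Liz\'arraga, N.~P.~I. Aneke, and H.~Nijmeijer.
\newblock Robust point stabilization of underactuated mechanical systems via the extended chained form.
\newblock {\em SIAM Journal on Control and Optimization}, 42(6), 2004.

\bibitem{MCWLL}
I.~Mezi\'c, J.~Cort\'es, K.~Worthmann, M.~Lazar, and A.~Lederer.
\newblock Koopman operator theory: fundamentals, control, and applications.
\newblock {\em Preprint arXiv:2607.01819}, 2026.

\bibitem{MWPNG}
R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto.
\newblock Discounted {MPC} and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality.
\newblock {\em Preprint arXiv:2604.08521}, 2026.

\bibitem{MS99}
P.~Morin and C.~Samson.
\newblock Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics.
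\newblock {\em ESAIM: Control, Optimisation and Calculus of Variations}, 4:1--35, 1999.

\bibitem{MW17}
M.~A. M\"uller and K.~Worthmann.
\newblock Quadratic costs do not always work in {MPC}.
\newblock {\em Automatica}, 82:269--277, 2017.

\bibitem{NPPSW23}
F.~N\"uske, S.~Peitz, F.~Philipp, M.~Schaller, and K.~Worthmann.
\newblock Finite-data error bounds for {K}oopman-based prediction and control.
\newblock {\em Journal of Nonlinear Science}, 33:14, 2023.

\bibitem{POR20}
S.~Peitz, S.~E. Otto, and C.~W. Rowley.
\newblock Data-driven model predictive control using interpolated {K}oopman generators.
\newblock {\em SIAM Journal on Applied Dynamical Systems}, 19(3):2162--2193, 2020.

\bibitem{RBE24}
M.~Rosenfelder, L.~Bold, H.~Eschmann, P.~Eberhard, K.~Worthmann, and H.~Ebel.
\newblock Data-driven predictive control of nonholonomic robots based on a bilinear {K}oopman realization: Data does not replace geometry.
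\newblock {\em Preprint arXiv:2411.07192}, 2024.

\bibitem{SBKWM}
I.~Schimperna, L.~Bold, J.~K\"ohler, K.~Worthmann, and L.~Magni.
\newblock Stability of data-driven {K}oopman {MPC} with terminal conditions.
\newblock In {\em European Control Conference}, 2026. arXiv:2511.21248.

\bibitem{SWSBM}
I.~Schimperna, K.~Worthmann, M.~Schaller, L.~Bold, and L.~Magni.
\newblock Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the {K}oopman framework.
\newblock {\em Automatica}, 2026. arXiv:2505.05951.

\bibitem{WKR15}
M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley.
\newblock A data-driven approximation of the {K}oopman operator: Extending dynamic mode decomposition.
\newblock {\em Journal of Nonlinear Science}, 25:1307--1346, 2015.

\end{thebibliography}

\end{document}
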